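# The Optimal Exponent for Lossy and Noisy Population Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

In population recovery, one must learn a distribution on $k$ unknown strings in $\{0,1\}^n$ from samples whose bits have been independently erased or flipped. For each fixed corruption rate the cost is known to be polynomial in $k$, but the degree of this polynomial has remained undetermined. When bits are flipped with probability $(1-\mu)/2$, the best known degree is $\tilde O(\mu^{-4})$, against a lower bound of $2\log_2(1/\mu)$. We show that the lower bound is correct up to an absolute additive constant. More generally, for every binary-input channel the sample complexity has exponent $\log_2(1/\gamma)+O(1)$, where $\gamma$ is the Le Cam divergence between the channel's two output distributions. We also give an algorithm whose running time has exponent $O(\log(2/\gamma))$, with no assumption on the strings or their weights. The proofs combine a sharp eigenvalue inequality for subsets of the hypercube with a way to split one corrupted sample into two conditionally independent ones.

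## 1 Introduction

Recovering a distribution from corrupted samples is a basic task in unsupervised learning. *Population recovery* [DRWY12, WY16] is a standard formulation of it. A population consists of $k$ unknown binary strings of length $n$, each with an unknown frequency. We observe random members of the population after each bit has been independently corrupted, and we must find the strings and their frequencies. In the *lossy* model, each bit is retained with probability $p$ and otherwise erased. In the *noisy* model, each bit is flipped with probability $(1-\mu)/2$.

Consider, for example, a survey of $k$ genetic variants with an instrument that reads each binary marker correctly 55% of the time, so that $\mu=0.1$. If the variants differ in very many markers, each reading reveals which variant produced it. If they differ in only a few, no single reading does, and the frequencies must be inferred from correlations between markers.

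A subcube shows how expensive this can be. Let the variants be all $k=2^d$ settings of $d$ markers, and suppose that we must decide whether the even-weight or the odd-weight variants are slightly more common. Only the correlation of all $d$ markers is informative, and noise shrinks it by a factor $\mu^d$. We therefore need on the order of $\mu^{-2d}=k^{2\log_2(1/\mu)}$ samples.

The known upper bounds are much larger. A sequence of works brought the cost for fixed $\mu$ from $k^{O(\log k)}$ [WY16] to $k^{O(\log\log k)}$ [LZ15], and finally to a polynomial of degree $\tilde O(\mu^{-4})$ [DST16]. This degree is exponentially larger than the one forced by the subcube, which leaves the following question.

> *How does the exponent of population recovery depend on the corruption rate? Is any population substantially harder to recover than a subcube?*

We show that the subcube is the hardest case, up to an absolute additive constant in the exponent. Our contributions are the following.

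1. We determine the exponent of the sample complexity for every binary-input channel. It is $\log_2(1/p)+O(1)$ in the lossy model and $2\log_2(1/\mu)+O(1)$ in the noisy model.
2. We give an algorithm whose running time has an exponent of the same order, for unknown strings with arbitrarily small frequencies.
3. We prove a sharp lower bound on the least eigenvalue of the exponential kernel on any $k$ points of the hypercube. It yields a reverse Bonami–Beckner inequality for sparse functions without the $\log\log k$ loss of [LZ15].
4. We show that when the support has bounded VC dimension, the sample complexity is polynomial jointly in $k$ and in $1/p$ or $1/\mu$.

### 1.1 Technical overview

Both corruption models are binary-input channels, and our bounds depend on the channel through a single number. All logarithms written $\log$ are in base 2.

**Definition 1.1** (Channels and their strength). A *channel* $W$ is a pair of distinct distributions $W_0,W_1$ on an output space $\mathcal Y$. Let $M=(W_0+W_1)/2$, and define $b:\mathcal Y\to[-1,1]$ by

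$$dW_a=\big(1+(2a-1)\,b\big)\,dM,\qquad a\in\{0,1\}.$$

The *strength* of $W$ is $\gamma=\mathbb E_M[b^2]\in(0,1]$, and its *exponent* is $\lambda=\log(1/\gamma)$.

The strength is the Le Cam divergence between $W_0$ and $W_1$. It equals $p$ in the lossy model and $\mu^2$ in the noisy model. The definition also covers asymmetric flips, erasures combined with flips, and Gaussian noise.

Let $N_W(n,k,\epsilon)$ be the least number of corrupted samples from which every distribution on at most $k$ strings in $\{0,1\}^n$ can be learned to total variation distance $\epsilon$ with probability at least $2/3$.

**Theorem 1.2** (The exponent of population recovery). *There is an absolute constant $c$ such that for every channel $W$ and all $k\ge2$, $n\ge\log k$ and $0<\epsilon\le1/6$,*

$$\frac{(k/2)^{\lambda}}{324\,\epsilon^2}\;\le\;N_W(n,k,\epsilon)\;\le\;c\,\frac{(2k)^{\lambda+12}\log(2n)}{\epsilon^2}.$$

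**Theorem 1.3** (Efficient recovery). *For every channel, the same task can be solved in expected time $(2k)^{O(\lambda+1)}\,\mathrm{poly}(n)/\epsilon^2$, where the implied constants are absolute.*

The table compares the exponent of $k$ in the sample complexity with the best earlier bounds known to us.

| | Lossy model | Noisy model |
|---|---|---|
| [MS13, PSW17, DOS20] | $O(1/p)$ | |
| [LZ15] | $O(\log\log k+\log(1/p))$ | $O(\log\log k+\log(1/\mu))$ |
| [DST16] | | $\tilde O(\mu^{-4})$ |
| Theorem 1.2 | $\log(1/p)+O(1)$ | $2\log(1/\mu)+O(1)$ |
| Subcube lower bound | $\log(1/p)$ | $2\log(1/\mu)$ |

The exponent comes from an inequality about the hypercube. For any $k$ distinct strings and any $p\le1/2$, the matrix with entries $(1-p)^{|x\oplus y|}$ has least eigenvalue at least $k^{-\log(1/p)}$ (Theorem 3.2). Subcubes attain equality. In the lossy model with known support, inverting this matrix already gives a suitable estimator.

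### 1.2 From one sample to two

Two obstacles remain. For general channels, the natural estimator of the frequency of a string $z$ has very large variance on samples from strings far from $z$. Moreover, when the support is unknown, strings too rare to be found can bias the estimates for all other strings.

We handle both with *2-snapshots*, which are pairs of independently corrupted copies of the same hidden string. The model gives us only one copy, but one copy can be converted into two at the price of a factor 9 in strength (Lemma 4.2). This only adds a constant to $\lambda$.

For the first obstacle, we use one copy to reject distant strings and the other to compute the estimate. The copies are independent given the string, so rejection only rescales the conditional mean of the estimate. In particular, it preserves the zeros of that mean.

For the second obstacle, we use the two copies to estimate a second-moment matrix of the population. This matrix has rank at most $k$ whether or not we have found every string. The rank bound lets us prune a list of candidates without losing any frequent string.

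### 1.3 Related work

**Sparse populations.** The noisy model appears in [KMR+94] as a mixture of Hamming balls. Population recovery was introduced in [DRWY12], which solved the lossy case for sufficiently large $p$ and proposed finding the support one coordinate at a time. The range of $p$ was extended in [BIMP13], and Moitra and Saks [MS13] gave a polynomial-time algorithm for every fixed $p$.

The closest works to ours are [LZ15] and [DST16]. The first has logarithmic dependence on $1/\mu$ in the exponent but is superpolynomial in $k$. The second is polynomial in $k$, with a bound of $(k/\epsilon)^{\tilde O(\mu^{-4})}\mathrm{poly}(n)$. We take the idea of filtering out distant support points from [LZ15]. The subcube lower bound is folklore. These papers measure the largest error in a single frequency. For sparse populations, this differs from total variation distance by a factor $O(k)$.

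**Unrestricted populations.** Without a bound on the support size, sharp results are known [PSW17, DOS20]. In the lossy model, the exponent of $1/\epsilon$ is then of order $1/p$. Theorem 1.2 shows that sparsity reduces this dependence on $p$ exponentially.

**Snapshots and cloning.** Conditionally independent observations of a latent component reveal moment tensors of the mixture. This fact is used in mixture learning [LRSS15] and in higher-order calibration [AGG+24, Appendix A], and we use its second-order case. Lemma 4.2 is a version, for general binary-input channels, of the Bernoulli cloning used in average-case reductions [BBH19]. Our pruning test is a form of the MUSIC criterion [Sch86], written as a regularized Christoffel function [PBV18].

**Distributions on VC classes.** Yang, Hanneke and Carbonell [YHC15] bound the distance between two priors on a known VC class in terms of their low-order marginals. Our Theorem 3.3 is a bound of this kind for random restrictions, with no dependence on $n$. Its proof adapts to signed measures a standard deletion argument for the one-inclusion graph; see [HLW94, Hau95] and, for a recent use, [Wu26].

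## 2 Formal setup and notation

**Notation.** We identify a string $x\in\{0,1\}^n$ with the set of its nonzero coordinates, so that $|x\oplus y|$ is the Hamming distance. For $S\subseteq[n]$, we write $x_S$ for the restriction of $x$ to $S$, and $C_S=\{x_S:x\in C\}$. The *marginal* of $f:\{0,1\}^n\to\mathbb R$ on $S$ is

$$f_S(u)=\sum_{x:\,x_S=u}f(x).$$

Norms of functions are taken with respect to counting measure. Vectors in $\mathbb R^C$ are identified with functions supported on $C$, and $e_x$ is the indicator of $x$. The symbol $\preceq$ denotes the positive semidefinite order.

**Learning setup.** A *population* is a distribution $P$ on $\{0,1\}^n$ whose support has at most $k$ elements. A sample $Y\in\mathcal Y^n$ is generated by drawing $X\sim P$ and then drawing $Y_i\sim W_{X_i}$ independently. We write $\mathbb E_x$ and $\mathbb P_x$ when the input to the channel is $x$.

The learner knows $k$ and $W$. For running times, we charge unit cost for real arithmetic, for evaluating $b$, and for drawing from $W_0$, $W_1$ or a biased coin.

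**Mean estimation.** We use the median-of-means estimator (see [LM19]). Let $V\ge1$ and $\eta,\delta\in(0,1)$. Given $O(V\eta^{-2}\log(2/\delta))$ independent copies of a variable with second moment at most $V$, it estimates the mean to within $\eta$ with probability at least $1-\delta$.

## 3 The restriction kernel

This section bounds how much of a signed measure can cancel when coordinates are deleted at random.

**Definition 3.1** (Restriction kernel). For a nonempty $C\subseteq\{0,1\}^n$ and $0<p<1$, let

$$K_C(p)=\big((1-p)^{|x\oplus y|}\big)_{x,y\in C}.$$

Let $\kappa_C(p)$ be the reciprocal of its least eigenvalue.

This matrix is a principal submatrix of a tensor power of a positive definite $2\times2$ matrix, so it is positive definite. Its diagonal entries are 1, so $\kappa_C(p)\ge1$.

Write $S\sim p$ when $S$ contains each coordinate independently with probability $p$. Then $\mathbb P[x_S=y_S]=(1-p)^{|x\oplus y|}$, and hence

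$$f^\top K_C(p)\,f=\mathbb E_{S\sim p}\|f_S\|_2^2 .\tag{3.1}$$

### 3.1 A sharp bound in terms of support size

**Theorem 3.2** (Least eigenvalue of the restriction kernel). *If $|C|=k$ and $0<p\le1/2$, then $\kappa_C(p)\le k^{\log(1/p)}$. Equality holds when $C$ is a subcube.*

The proof is in Appendix A.1. Like the usual proof of the edge-isoperimetric inequality [Har76], it splits $C$ along one coordinate. If that coordinate is deleted, the two parts of a function may cancel. If it is retained, each part has smaller support and satisfies a stronger bound. The exponent $\log(1/p)$ is exactly what makes the gain cover the loss for every split.

### 3.2 A bound in terms of VC dimension

The VC dimension of $C$ is the largest size of a set $S$ with $C_S=\{0,1\}^S$. It is at most $\log|C|$ and can be much smaller.

**Theorem 3.3** (Stability under random restriction). *If $f$ is supported on a set $C$ of VC dimension at most $d$, then for every $0<p<1$,*

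$$\mathbb E_{S\sim p}\|f_S\|_1\ge p^{2d}\|f\|_1 .$$

*Consequently, $\kappa_C(p)\le|C|\,p^{-4d}$.*

The proof is in Appendix A.2.

## 4 Decoders

We now turn bounds on $\kappa_C$ into estimators for a given list $C$ of candidate strings.

**Definition 4.1** (Decoder). Let $V\ge1$. A *$V$-decoder* for $C\subseteq\{0,1\}^n$ is a randomized map $\psi:\mathcal Y^n\to\mathbb R^C$ with three properties.

1. $\mathbb E_x[\psi(Y)]=e_x$ for all $x\in C$.
2. $\mathbb E_x[\psi_z(Y)^2]\le V$ for all $x,z\in C$.
3. $\mathbb E_x[\psi_z(Y)^2]\le V^2$ for all $x\in\{0,1\}^n$ and $z\in C$.

If $C$ contains the support of $P$, then $\psi_z(Y)$ is an unbiased estimate of $P(z)$ with second moment at most $V$. The third property controls the effect of strings missing from $C$.

**The lossy model.** Here a decoder is easy to write down. Let $K=K_C(p)$, and let $\chi\in\{0,1\}^C$ mark the candidates that agree with the retained bits. For $x\in C$ we have $\mathbb E_x[\chi]=Ke_x$, so $\psi=K^{-1}\chi$ has the first property.

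Now put $f=K^{-1}e_z$. If the input is $x$ and the retained set is $S$, then $\psi_z=f_S(x_S)$. By (3.1), every input $x$ therefore satisfies

$$\mathbb E_x[\psi_z^2]\le f^\top Kf=(K^{-1})_{zz}\le\kappa_C(p).$$

### 4.1 Splitting a sample

For general channels, we need two independent views of the hidden string. Define the *weakened channel* $W'$ by

$$dW'_a=\big(1+(2a-1)\,b/3\big)\,dM .$$

Equivalently, $W'_a=\frac13W_a+\frac23M$. Its strength is $\gamma/9$.

**Lemma 4.2** (Splitting). *There is a randomized map, not depending on $a$, that converts a draw from $W_a$ into two independent draws from $W'_a$.*

*Proof.* With probability $2/3$, put the given draw in one of two slots chosen uniformly, and fill the other slot with a fresh draw from $M$. With probability $1/3$, ignore the given draw and sample a pair with density $1+b(y')b(y'')/3$ relative to $M\otimes M$. This is a probability density because $\mathbb E_M[b]=0$ and $|b|\le1$, and it can be sampled by rejection.

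Write $s=2a-1$, $b'=b(y')$ and $b''=b(y'')$. The output has density

$$\frac23\Big(1+s\,\frac{b'+b''}{2}\Big)+\frac13\Big(1+\frac{b'b''}{3}\Big)=\Big(1+\frac{sb'}{3}\Big)\Big(1+\frac{sb''}{3}\Big).\qquad\square$$

Applying the lemma in each coordinate turns a sample $Y$ into a 2-snapshot $(Y',Y'')$. Given $X$, these are independent outputs of $W'$ on input $X$.

### 4.2 A decoder for every channel

**Theorem 4.3** (Existence of decoders). *For every channel and every set $C$ of $k$ strings, there is a $V$-decoder with*

$$V=12k\,\kappa_C(\gamma/128)\le12\,k^{\lambda+8}.$$

*It can be constructed and evaluated in expected time $\mathrm{poly}(n,k)$.*

We give the construction here and analyze it in Appendix B. The coordinates $\psi_z$ are built separately. We may assume $z=0$, by exchanging the names of the two channel inputs wherever $z_i=1$. This replaces $b$ by $-b$ in those coordinates and preserves both the strength and all Hamming distances.

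Set

$$\rho=1-\frac{\gamma}{128},\qquad t=\rho^{-2}-1,\qquad K=K_C\Big(\frac\gamma{128}\Big),\qquad\alpha=K^{-1}e_0,\qquad\Delta=\frac{12\ln(2k)}{\gamma}.$$

For an output $y$ of the weakened channel, define the *scores*

$$\xi_i(y)=\frac12+\frac{3\,b(y_i)}{2\gamma}.$$

These are unbiased estimates of the input bits. The decoder has three parts.

- **A polynomial.** Let $g(y)=\sum_{w\in C}\alpha_w\ell_w(y)$, where $\ell_w(y)=\rho^{|w|}\prod_{i\in w}(1+t\,\xi_i(y))$.
- **A filter.** Let $F$ be the set of $y$ such that $\sum_{i\in w}\xi_i(y)\le|w|/4+\Delta$ for every $w\in C$.
- **A normalizer.** Simulate $W'$ on the input $0$ until the output lands in $F$, and let $G$ be the number of trials.

The decoder splits $Y$ into $(Y',Y'')$ and returns

$$\psi_0(Y)=G\cdot\mathbf 1[Y'\in F]\cdot g(Y'').\tag{4.1}$$

The mean of $g$ is 1 on the input $0$ and vanishes on the rest of $C$. Its second moment on input $x$ is at most $\kappa_C(\gamma/128)\,e^{\gamma|x|/24}$. For $x\in C$, the filter accepts with probability at most $2k\,e^{-\gamma|x|/24}$, which cancels this growth.

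**A reverse Bonami–Beckner inequality.** For $f:\{0,1\}^n\to\mathbb R$, let $Wf=\sum_xf(x)\bigotimes_iW_{x_i}$, and let $\|Wf\|_1$ be the total mass of $|Wf|$. In the noisy model, $Wf$ is the usual noise operator $T_\mu$ applied to $f$.

**Corollary 4.4.** *If $f$ has support of size $k\ge 1$, then $\|Wf\|_1\ge\frac1{12}k^{-\lambda-10}\|f\|_1$.*

*Proof.* Choose $z$ with $|f(z)|\ge\|f\|_1/k$. Take the decoder of Theorem 4.3 for the support of $f$, and let $\phi(y)$ be the average of $\psi_z(y)$ over its internal randomness. Then $f(z)=\int\phi\,d(Wf)$. By Cauchy–Schwarz and Jensen's inequality,

$$f(z)^2\le\|Wf\|_1\int\phi^2\,d(W|f|)\le\|Wf\|_1\cdot12k^{\lambda+8}\|f\|_1 .\qquad\square$$

## 5 Recovering an unknown population

### 5.1 Optimal sample complexity

To distinguish two populations, we need only a decoder for the union of their supports. This gives the following reduction, proved in Appendix C.1.

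**Lemma 5.1** (From decoders to recovery). *Let $\mathcal A$ be a family of nonempty subsets of $\{0,1\}^n$, each of size at most $k$. Suppose that $(A\cup A')_I$ has a $V$-decoder for all $A,A'\in\mathcal A$ and $I\subseteq[n]$. Then $O(Vk^4\epsilon^{-2}\log(2n))$ samples suffice to learn every population with support in $\mathcal A$ to total variation distance $\epsilon$, with probability at least $2/3$.*

The next lemma formalizes the subcube example. Its proof is in Appendix C.2.

**Lemma 5.2** (Subcube lower bound). *Let $1\le d\le n$ and $0<\epsilon\le1/6$. Learning a distribution on a known $d$-dimensional subcube to total variation distance $\epsilon$, with probability at least $2/3$, requires at least $\gamma^{-d}/(324\epsilon^2)$ samples.*

*Proof of Theorem 1.2.* For the upper bound, apply Lemma 5.1 to all nonempty sets of size at most $k$. Theorem 4.3 allows $V=12(2k)^{\lambda+8}$. For the lower bound, apply Lemma 5.2 with $d=\lfloor\log k\rfloor$, and note that $\gamma^{-d}=(2^d)^\lambda\ge(k/2)^\lambda$. $\square$

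For supports of bounded VC dimension, the channel no longer affects the exponent of $k$.

**Corollary 5.3.** *A population on at most $k$ strings whose unknown support has VC dimension at most $d$ can be learned from*

$$O\big(k^6\,(128/\gamma)^{8d+4}\,\epsilon^{-2}\log(2n)\big)$$

*samples. For $1\le d\le\min(n,\log k)$ and $\epsilon\le1/6$, at least $\gamma^{-d}/(324\epsilon^2)$ samples are necessary.*

*Proof.* By the Sauer–Shelah lemma, a set of VC dimension at most $d$ has at most $\sum_{i\le d}\binom{2d+2}{i}<2^{2d+1}$ patterns on any $2d+2$ coordinates. A union of two such sets, and every restriction of that union, therefore has VC dimension at most $2d+1$. By Theorems 3.3 and 4.3, Lemma 5.1 applies with $V=48k^2(128/\gamma)^{8d+4}$. The lower bound is Lemma 5.2. $\square$

### 5.2 Achieving recovery in polynomial time

The learner in Lemma 5.1 searches over all supports. For efficiency, we instead follow [DRWY12] and maintain a list of prefixes, extending and pruning it one coordinate at a time. Write $P_j$ for the marginal of $P$ on the first $j$ coordinates.

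**Frequencies bounded below.** Suppose that all nonzero frequencies are at least a known value $\omega$. Given the support of $P_{j-1}$, the set $C_j=\mathrm{supp}(P_{j-1})\times\{0,1\}$ contains the support of $P_j$. We use its decoder to estimate each $P_j(z)$ to within $\min(\omega/3,\epsilon/k)$, and keep the strings whose estimates exceed $\omega/2$. After the last round, we normalize the retained estimates.

The sets $C_j$ do not depend on the data, so a union bound over at most $2kn$ estimates lets all rounds share their samples. The procedure uses $(2k)^{\lambda+O(1)}\log(2n)/\min(\omega,\epsilon)^2$ samples and polynomial time per sample. It thus attains the exponent of Theorem 1.2.

**Arbitrary frequencies.** In general, rare strings will drop off the list. They then bias later estimates, so thresholding may discard more frequent strings, and the error can multiply from round to round. The following test avoids this.

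**Lemma 5.4** (Pruning). *Let $\Sigma\succeq0$ be a matrix indexed by $C$ with rank at most $k$. Let $\hat\Sigma$ be symmetric with $\|\hat\Sigma-\Sigma\|_{\mathrm{op}}\le\eta$, where $\eta>0$. Define*

$$L=\Big\{z\in C:\ \big((\hat\Sigma+2\eta I)^{-1}\big)_{zz}\le\frac1{6\eta}\Big\}.$$

*Then $|L|\le2k$, and $L$ contains every $z$ for which $\Sigma\succeq5\eta\,e_ze_z^\top$.*

*Proof.* We have $\Sigma+\eta I\preceq\hat\Sigma+2\eta I\preceq\Sigma+3\eta I$, and inversion reverses this order. If $\Sigma\succeq5\eta e_ze_z^\top$, then

$$(\hat\Sigma+2\eta I)^{-1}\preceq(\eta I+5\eta e_ze_z^\top)^{-1},$$

so $z\in L$.

Let $\Pi$ be the orthogonal projection onto the kernel of $\Sigma$. Then $(\hat\Sigma+2\eta I)^{-1}\succeq\Pi/(3\eta)$, so every $z\in L$ has $\Pi_{zz}\le1/2$. The numbers $1-\Pi_{zz}$ are nonnegative and sum to the rank of $\Sigma$. Hence $|L|\le2k$. $\square$

We apply the lemma to $\Sigma=\mathbb E[\psi(Y')\psi(Y'')^\top]$, where $(Y',Y'')$ is a 2-snapshot and $\psi$ is a decoder for the weakened channel. Each string of the population contributes a positive semidefinite term of rank at most one to $\Sigma$, whether or not it is on the list. The same frequency threshold therefore works in every round. Appendix C.3 gives the full algorithm and proves Theorem 1.3.

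## 6 Conclusion

For every binary-input channel, the sample complexity of population recovery has exponent $\log(1/\gamma)$ up to an absolute additive constant. The problem can also be solved in time with exponent $O(\log(2/\gamma))$. In the noisy model, this replaces the degree $\tilde O(\mu^{-4})$ by one of the optimal order.

Our results assume that the channel is known, and we have not optimized the additive constant 12. For arbitrarily small frequencies, our efficient algorithm loses a constant factor in the exponent of its sample size. Natural next questions are (a) whether this loss can be avoided, (b) what the exact exponent is for a given channel, (c) what the best power of $p$ is in Theorem 3.3, and (d) which channel parameter governs larger input alphabets.

## A Proofs from Section 3: The restriction kernel

### A.1 Proof of Theorem 3.2

We first prove a scalar inequality.

**Lemma A.1.** *For all $\beta\ge1$ and $r>0$,*

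$$\big((1+r)^\beta-1\big)\big((1+1/r)^\beta-1\big)\ge(2^\beta-1)^2 .$$

*Proof.* We have $(1+r)^\beta-1=\beta r\int_0^1(1+ur)^{\beta-1}du$, and likewise with $1/r$ in place of $r$. By Cauchy–Schwarz, the product in the lemma is at least

$$\Big(\beta\int_0^1\big[(1+ur)(1+u/r)\big]^{(\beta-1)/2}du\Big)^2 .$$

Since $r+1/r\ge2$, we have $(1+ur)(1+u/r)\ge(1+u)^2$. As $\beta\ge1$, the last display is at least $\big(\beta\int_0^1(1+u)^{\beta-1}du\big)^2=(2^\beta-1)^2$. $\square$

*Proof of Theorem 3.2.* Let $\beta=\log(1/p)\ge1$. For a function $f$ on a cube of any dimension, put

$$B(f)=\sum_{x,y}f(x)f(y)(1-p)^{|x\oplus y|}.$$

We show by induction on $n$ that $B(f)\ge k^{-\beta}\|f\|_2^2$ whenever $k\ge1$ and $f$ has support of size at most $k$. This is immediate if $n=0$ or $f=0$.

For the inductive step, let $f_a(u)=f(u,a)$, and let $k_a$ be the size of the support of $f_a$. We may assume $k=k_0+k_1$, since the claim weakens as $k$ grows. If $k_0=0$ or $k_1=0$, the claim follows directly from the inductive hypothesis.

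Otherwise, let $r=k_1/k_0$, so that $k/k_0=1+r$ and $k/k_1=1+1/r$. Expanding the last coordinate gives

$$B(f)=p\,B(f_0)+p\,B(f_1)+(1-p)\,B(f_0+f_1).$$

The support of $f_0+f_1$ has size at most $k$. Applying the inductive hypothesis to all three terms, we obtain

$$k^\beta B(f)\ge p(1+r)^\beta\|f_0\|_2^2+p(1+1/r)^\beta\|f_1\|_2^2+(1-p)\|f_0+f_1\|_2^2 .$$

Subtracting $\|f\|_2^2=\|f_0\|_2^2+\|f_1\|_2^2$ yields

$$k^\beta B(f)-\|f\|_2^2\ge p\big((1+r)^\beta-1\big)\|f_0\|_2^2+p\big((1+1/r)^\beta-1\big)\|f_1\|_2^2+2(1-p)\langle f_0,f_1\rangle .$$

By the AM–GM inequality and Lemma A.1, the first two terms sum to at least

$$2p(2^\beta-1)\|f_0\|_2\|f_1\|_2=2(1-p)\|f_0\|_2\|f_1\|_2 .$$

The right-hand side is therefore nonnegative by Cauchy–Schwarz. This completes the induction.

If $C$ is a subcube of dimension $d$, then $K_C(p)$ is the $d$-th tensor power of a $2\times2$ matrix with eigenvalues $p$ and $2-p$. Its least eigenvalue is $p^d=k^{-\beta}$. $\square$

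### A.2 Proof of Theorem 3.3

An *edge* is a pair of strings at Hamming distance one. We use the following result.

**Lemma A.2** ([HLW94]). *A set $A\subseteq\{0,1\}^n$ of VC dimension at most $d$ contains at most $d|A|$ edges.*

*Proof of Theorem 3.3.* Fix $S\subseteq[n]$ and let $h=f_S$. The support of $h$ lies in $C_S$, so all its subsets have VC dimension at most $d$. Apply Lemma A.2 to the level sets $\{u:|h(u)|>s\}$ and integrate over $s>0$. This gives

$$\sum_{\text{edges }\{u,v\}}\min\big(|h(u)|,|h(v)|\big)\le d\,\|h\|_1 .$$

Deleting a coordinate $i\in S$ merges the endpoints of each edge in direction $i$. Merging $u$ and $v$ reduces the $\ell_1$ norm by at most $2\min(|h(u)|,|h(v)|)$. Hence

$$\sum_{i\in S}\big(\|f_S\|_1-\|f_{S\setminus\{i\}}\|_1\big)\le2d\,\|f_S\|_1 .\tag{A.1}$$

Let $\Phi(p)=\mathbb E_{S\sim p}\|f_S\|_1$, which is a polynomial in $p$. Its derivative is

$$\Phi'(p)=\sum_{i=1}^n\mathbb E_{S\sim p}\big[\|f_{S\cup\{i\}}\|_1-\|f_{S\setminus\{i\}}\|_1\big].$$

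The $i$-th bracket is independent of the event $i\in S$. Thus $p\,\Phi'(p)$ is the expectation of the left side of (A.1), and so $p\,\Phi'(p)\le2d\,\Phi(p)$. It follows that $p^{-2d}\Phi(p)$ is nonincreasing. Therefore $\Phi(p)\ge p^{2d}\Phi(1)=p^{2d}\|f\|_1$.

Finally, (3.1), Cauchy–Schwarz and Jensen's inequality give

$$f^\top K_C(p)f\ge\frac{\mathbb E\|f_S\|_1^2}{|C|}\ge\frac{p^{4d}\|f\|_1^2}{|C|}\ge\frac{p^{4d}\|f\|_2^2}{|C|}.\qquad\square$$

## B Proofs from Section 4: Decoders

We keep the notation of Section 4.2 and write $\kappa=\kappa_C(\gamma/128)$. Probabilities and expectations involving $\xi_i$, $\ell_w$, $g$ and $F$ refer to an output of the weakened channel. Since $\gamma\le1$,

$$0<t=\frac{1-\rho^2}{\rho^2}\le\frac{\gamma}{64}\Big(\frac{128}{127}\Big)^2\le\frac\gamma{48}.\tag{B.1}$$

### B.1 The scores and the filter

**Lemma B.1** (Scores). *On input $x$, the scores are independent, with $\mathbb E_x[\xi_i]=x_i$ and $\mathrm{Var}_x(\xi_i)\le3/\gamma$. For $|\theta|\le\gamma/2$,*

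$$\mathbb E_x\big[e^{\theta(\xi_i-x_i)}\big]\le e^{3\theta^2/\gamma}.$$

*Proof.* Under $W'_a$, the mean of $b$ is $(2a-1)\gamma/3$. Its second moment is at most $4\gamma/3$, because the density of $W'_a$ relative to $M$ is at most $4/3$. These facts give the mean and the variance bound.

Moreover, $|\xi_i-x_i|\le\frac12+\frac3{2\gamma}\le\frac2\gamma$. The last claim now follows from $e^u\le1+u+u^2$ for $|u|\le1$. $\square$

Let $\theta_0=\gamma/12$. Then $3\theta_0^2/\gamma=\theta_0/4$ and $e^{\theta_0\Delta}=2k$.

**Lemma B.2** (Filter). *We have $\mathbb P_0[F]\ge1/2$. For every $x\in\{0,1\}^n$, $w\in C$ and $0\le\theta\le\theta_0$,*

$$\mathbb P_x[F]\le\exp\Big(\theta\Delta+\Big(\frac\theta4+\frac{3\theta^2}\gamma\Big)|w|-\theta\,|x\cap w|\Big).$$

*Proof.* Let $Z_w=\sum_{i\in w}\xi_i$, whose mean on input $x$ is $|x\cap w|$. By Markov's inequality and Lemma B.1,

$$\mathbb P_0\big[Z_w>|w|/4+\Delta\big]\le\exp\Big(\frac{3\theta_0^2}{\gamma}|w|-\frac{\theta_0}4|w|-\theta_0\Delta\Big)=\frac1{2k}.$$

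A union bound over $w\in C$ proves the first claim.

On $F$ we have $Z_w\le|w|/4+\Delta$, so $\mathbb P_x[F]\le e^{\theta(|w|/4+\Delta)}\,\mathbb E_x[e^{-\theta Z_w}]$. Lemma B.1 then gives the second claim. $\square$

### B.2 The polynomial

**Lemma B.3** (Moments of $g$). *For $x\in C$ we have $\mathbb E_x[g]=\mathbf 1[x=0]$. For every $x\in\{0,1\}^n$ we have $\mathbb E_x[g^2]\le\kappa\,e^{\gamma|x|/24}$.*

*Proof.* By independence and the identity $1+t=\rho^{-2}$,

$$\mathbb E_x[\ell_w]=\rho^{|w|}(1+t)^{|x\cap w|}=\rho^{|x\oplus w|-|x|}.$$

For $x\in C$ this gives $\mathbb E_x[g]=\rho^{-|x|}(K\alpha)_x=\mathbf 1[x=0]$.

For the second moment, expand

$$g=\sum_{S\subseteq[n]}c_S\prod_{i\in S}\xi_i,\qquad c_S=t^{|S|}\sum_{w\in C:\,w\supseteq S}\alpha_w\rho^{|w|}.$$

The coefficients satisfy

$$\sum_Sc_S^2\,t^{-|S|}=\sum_{w,w'\in C}\alpha_w\alpha_{w'}\,\rho^{|w|+|w'|}(1+t)^{|w\cap w'|}=\alpha^\top K\alpha=(K^{-1})_{00}\le\kappa.\tag{B.2}$$

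Let $H_i$ be the $2\times2$ second-moment matrix of $(1,\xi_i)$ on input $x$. By independence, $\mathbb E_x[g^2]=c^\top\big(\bigotimes_iH_i\big)c$. We claim that

$$H_i\preceq(1+2t)^{x_i}\,\mathrm{diag}(1,1/t).\tag{B.3}$$

Lemma B.1 and (B.1) give $\mathrm{Var}_x(\xi_i)\le1/(2t)$. So for all real $u$ and $v$,

$$\mathbb E_x[(u+v\xi_i)^2]\le(u+vx_i)^2+\frac{v^2}{2t}.$$

This proves (B.3) when $x_i=0$. When $x_i=1$, Cauchy–Schwarz gives $(u+v)^2\le(1+2t)\big(u^2+\frac{v^2}{2t}\big)$, and (B.3) follows again.

Tensor products preserve the order $\preceq$ among positive semidefinite matrices. Combining (B.2) and (B.3) therefore gives $\mathbb E_x[g^2]\le(1+2t)^{|x|}\kappa$. By (B.1), this is at most $\kappa\,e^{\gamma|x|/24}$. $\square$

### B.3 Proof of Theorem 4.3

The three factors in (4.1) are independent given the input. The variable $G$ is geometric with success probability $\pi=\mathbb P_0[F]\ge1/2$. Thus $\mathbb E[G]=1/\pi$ and $\mathbb E[G^2]=(2-\pi)/\pi^2\le6$. We check the three properties of Definition 4.1 with $V=12k\kappa$.

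**Unbiasedness.** For $x\in C$, Lemma B.3 gives

$$\mathbb E_x[\psi_0]=\frac{\mathbb P_x[F]}{\mathbb P_0[F]}\,\mathbf 1[x=0]=\mathbf 1[x=0].$$

**Inputs in $C$.** For $x\in C$, apply Lemma B.2 with $w=x$ and $\theta=\theta_0$. This gives $\mathbb P_x[F]\le2k\,e^{-\gamma|x|/24}$. With Lemma B.3, we obtain

$$\mathbb E_x[\psi_0^2]\le6\,\mathbb P_x[F]\,\mathbb E_x[g^2]\le12k\kappa .$$

**Arbitrary inputs.** Fix any $x\in\{0,1\}^n$ and $w\in C$. Let $\tau=\ln(1+t)$, so that $t/2\le\tau\le t\le\gamma/48$. By Lemma B.1,

$$\mathbb E_x[\ell_w^2]\le(1+t)^{-|w|}\prod_{i\in w}\Big((1+tx_i)^2+\frac{3t^2}{\gamma}\Big)\le\exp\Big(2\tau|x\cap w|-\tau|w|+\frac{3t^2}\gamma|w|\Big).$$

Multiply this by the bound of Lemma B.2 with $\theta=2\tau\le\theta_0/2$. The terms in $|x\cap w|$ cancel. The coefficient of $|w|$ in the exponent is

$$\frac\tau2+\frac{12\tau^2}\gamma-\tau+\frac{3t^2}\gamma\le\frac\tau2+\frac\tau4-\tau+\frac\tau8<0 .$$

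Hence $\mathbb P_x[F]\,\mathbb E_x[\ell_w^2]\le e^{\theta_0\Delta/2}=\sqrt{2k}$. Since $g^2\le\|\alpha\|_2^2\sum_w\ell_w^2$ and $\|\alpha\|_2\le\kappa$, we conclude that

$$\mathbb E_x[\psi_0^2]\le6\kappa^2k\sqrt{2k}\le(12k\kappa)^2 .$$

Finally, Theorem 3.2 gives $\kappa\le k^{\log(128/\gamma)}=k^{\lambda+7}$. The construction inverts one $k\times k$ matrix. Each evaluation of $g$, and each test for membership in $F$, takes $O(nk)$ operations, and $\mathbb E[G]\le2$. $\square$

## C Proofs from Section 5: Recovering an unknown population

### C.1 Proof of Lemma 5.1

Call $(I,C,z)$ a *test* if $I\subseteq[n]$ has size $\min(n,2k)$, $C=(A\cup A')_I$ for some $A,A'\in\mathcal A$, and $z\in C$. There are at most $n^{2k}\cdot2^{4k^2}\cdot2k$ tests. The logarithm of this number is $O(k^2\log(2n))$.

For each test, apply a fixed $V$-decoder for $C$ to the coordinates $I$ of every sample. Let $\hat P_{I,C}(z)$ be the median-of-means estimate of the mean of $\psi_z$. Set $\eta=\epsilon/(2k)$. Call a population $Q$ *consistent* if

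$$|\hat P_{I,C}(z)-Q_I(z)|\le\eta\qquad\text{for every test with }\mathrm{supp}(Q_I)\subseteq C .$$

The learner outputs any consistent population with support in $\mathcal A$, if one exists.

When $\mathrm{supp}(P_I)\subseteq C$, the variable $\psi_z$ has mean $P_I(z)$ and second moment at most $V$. By a union bound, $O(V\eta^{-2}k^2\log(2n))$ samples make $P$ consistent with probability at least $2/3$. This is the sample size in the lemma. Suppose that $P$ is consistent, and let $Q$ be the output.

The set $U=\mathrm{supp}(P)\cup\mathrm{supp}(Q)$ has at most $2k$ elements. Some set of at most $2k-1$ coordinates separates them all. Indeed, while two elements agree on the chosen coordinates, adding a coordinate on which they differ increases the number of distinct restrictions. Extend this set to a set $I$ of size $\min(n,2k)$, and take $C=U_I$.

Both $P$ and $Q$ pass every test $(I,C,z)$, and restriction to $I$ is injective on $U$. Hence $|P(x)-Q(x)|\le2\eta$ for all $x\in U$. The total variation distance between $P$ and $Q$ is at most $2k\eta=\epsilon$. $\square$

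### C.2 Proof of Lemma 5.2

Coordinates that are fixed on the subcube carry no information, so we discard them. On $\{0,1\}^d$, consider

$$P_\pm(x)=2^{-d}\Big(1\pm3\epsilon\prod_{i=1}^d(2x_i-1)\Big).$$

These distributions are at total variation distance $3\epsilon$. A successful learner therefore distinguishes them with probability at least $2/3$.

Let $h(y)=\prod_ib(y_i)$. The law $Q_\pm$ of one corrupted sample from $P_\pm$ has density $1\pm3\epsilon h$ relative to $M^{\otimes d}$. Since $|3\epsilon h|\le1/2$, the Kullback–Leibler divergence in nats satisfies

$$\mathrm{KL}(Q_+\|Q_-)\le\chi^2(Q_+\|Q_-)=\mathbb E_{M^{\otimes d}}\Big[\frac{(6\epsilon h)^2}{1-3\epsilon h}\Big]\le72\,\epsilon^2\gamma^d .$$

If $N$ samples suffice, then $Q_+^{\otimes N}$ and $Q_-^{\otimes N}$ are at total variation distance at least $1/3$. Pinsker's inequality gives $72N\epsilon^2\gamma^d\ge2/9$, which is the claim. $\square$

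### C.3 Proof of Theorem 1.3

The weakened channel has exponent $\lambda+\log9<\lambda+4$. Apply Theorem 4.3 with $W'$ in the role of $W$. It shows that every nonempty set of at most $4k$ strings has a $V$-decoder for $W'$, where

$$V=12(4k)^{\lambda+12}.$$

Set $\eta=\epsilon/(30k^2V^2)$.

**The algorithm.** Let $L_0$ contain only the empty string. For $j=1,\dots,n$, do the following.

1. Let $C_j=L_{j-1}\times\{0,1\}$, and construct a $V$-decoder $\psi$ for $C_j$ and the channel $W'$.
2. Draw fresh samples, keep their first $j$ coordinates, and split each into $(Y',Y'')$.
3. Let $\Sigma_j=\mathbb E[\psi(Y')\psi(Y'')^\top]$, where the two evaluations of $\psi$ use independent randomness. Form a symmetric estimate $\hat\Sigma_j$ by applying median-of-means, with accuracy $\eta/(4k)$, to each entry on or above the diagonal.
4. Let $L_j$ be the set that Lemma 5.4 produces from $\hat\Sigma_j$. Abort if $L_j$ is empty or has more than $2k$ elements.

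Finally, let $v$ be the diagonal of $\hat\Sigma_n$, extended by zero outside $C_n$. Replace its negative entries by zero, normalize, and output the result.

**The second-moment matrix.** Condition on the earlier rounds, so that $C_j$ is fixed. For $x\in\{0,1\}^j$, let $m(x)=\mathbb E_x[\psi(Y')]$. The two halves of a snapshot are independent given the input, so

$$\Sigma_j=\sum_xP_j(x)\,m(x)\,m(x)^\top.\tag{C.1}$$

Thus $\Sigma_j$ is positive semidefinite with rank at most $k$. Since $m(z)=e_z$ for $z\in C_j$, we also have

$$\Sigma_j\succeq P_j(z)\,e_ze_z^\top\qquad\text{for every }z\in C_j.\tag{C.2}$$

**Sample size and running time.** By conditional independence and the third property of a decoder, each product $\psi_z(Y')\psi_{z'}(Y'')$ has second moment at most $V^4$. At most $16k^2n$ entries are estimated in all. Therefore

$$O\big(V^4(k/\eta)^2\log(2nk)\big)=O\big(k^6V^8\epsilon^{-2}\log(2nk)\big)$$

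samples per round make all estimates accurate with probability at least $2/3$. Each sample is processed in expected time $\mathrm{poly}(n,k)$, which gives the stated running time.

From now on, assume that all estimates are accurate. Since $|C_j|\le4k$, we then have $\|\hat\Sigma_j-\Sigma_j\|_{\mathrm{op}}\le\eta$ in every round.

**No frequent prefix is lost.** We show by induction that $|L_j|\le2k$ and that $L_j$ contains every $z\in\{0,1\}^j$ with $P_j(z)\ge5\eta$. This holds for $j=0$.

If $P_j(z)\ge5\eta$, then the prefix of $z$ of length $j-1$ has at least this mass, so $z\in C_j$. By (C.2) and Lemma 5.4, $z\in L_j$. The same lemma gives $|L_j|\le2k$. Some prefix has mass at least $1/k\ge5\eta$, so $L_j$ is nonempty and the algorithm does not abort.

**Accuracy.** Every string outside $C_n$ has mass less than $5\eta$, so the total mass outside $C_n$ is at most $5k\eta$. For $z\in C_n$, equation (C.1) gives

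$$(\Sigma_n)_{zz}=P(z)+\sum_{x\notin C_n}P(x)\,m_z(x)^2 .$$

By the third property of a decoder and Jensen's inequality, $m_z(x)^2\le V^2$. Hence

$$\|v-P\|_1\le4k\big(\eta+5k\eta V^2\big)+5k\eta\le29k^2V^2\eta\le\epsilon .$$

Replacing negative entries by zero does not increase this distance. The resulting vector has total mass within $\epsilon$ of 1, so normalizing moves it by at most $\epsilon$ in $\ell_1$. The output is therefore within $2\epsilon$ of $P$ in $\ell_1$, and within $\epsilon$ in total variation distance. $\square$
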